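# A short proof of the representation theorem for functionals of Gasser–Müller estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** An elementary proof is given of the representation theorem of Babilua, Nadaraya and Sokhadze. Suppose that the kernel is of class $C^m$ with compact support, the design has mesh $O(1/n)$, and the errors form an i.i.d. sequence with mean zero and finite variance. Then the remainder in the linearization of a smooth functional of the Gasser–Müller estimator in the Sobolev space $W_m^2$ is almost surely $O(\log n/(nh_n^{2m+2}))$. The proof needs neither a concentration theorem nor truncation. Consistency is deduced under a boundary condition, and asymptotic normality under conditions on the linear term.

**Key words:** Nonparametric regression, Gasser–Müller estimator, plug-in estimator, almost sure rate

## 1. Introduction

A functional of a density or of a regression function is commonly estimated by substituting a kernel estimator for the unknown function. General functionals were treated in this way by Goldstein and Messer [7]. Mason, Nadaraya and Sokhadze [10] handled integral functionals of a density by means of McDiarmid's inequality. For the estimator of Gasser and Müller [6], integral functionals were studied in [1], and general smooth functionals by Babilua, Nadaraya and Sokhadze [2]. The basic result of [2], on which its other statements rest, is the representation theorem [2, Theorem 1]. It gives the almost sure order of the error made in linearizing the functional.

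The proof in [2] bounds the Sobolev norm of each summand of the estimator. It then applies McDiarmid's inequality and the Borel–Cantelli lemma to the norm of the sum, and estimates the mean of that norm separately. In formula (6) of [2] the factor $|\varepsilon_k|$ is absorbed into a nonrandom constant. The argument therefore covers bounded errors only, although the conditions listed there require just a finite variance.

This paper proves the theorem under finite variance from the single inequality
$$x\le x^2+\log(1+x+x^2).$$
After summation, the squares are controlled by the strong law of large numbers, and the logarithms combine into a product whose mean is explicit. No tail probability and no mean of a norm has to be estimated, and no result of [2] is used. For bounded errors even the strong law is unnecessary.

The underlying device is known. Catoni [4, Proposition 2.1] uses products of quadratic factors in place of exponential moments. The inequality above is a crude variant of Delyon's inequality $e^{x-x^2/6}\le1+x+x^2/3$ [5], which belongs to the theory of self-normalized sums; see also Bercu and Touati [3]. The order $\sqrt{n\log n}$ for weighted sums is also familiar [9, 11]. The contribution here is the way the device is applied: it is used at each point of the interval and leaves an error term that can simply be integrated.

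Consider the observations
$$Y(t_k)=a(t_k)+\varepsilon_k,\qquad k=1,\dots,n,$$
of an unknown function $a$. The nonrandom points
$$0=s_0\le t_1\le s_1\le\dots\le t_n\le s_n=1$$
depend on $n$ and satisfy $s_k-s_{k-1}\le D/n$ for a constant $D$. Given a kernel $W$ and positive bandwidths $h_n\to0$, the Gasser–Müller estimator is
$$\hat a_n(t)=\sum_{k=1}^n w_{nk}(t)\,Y(t_k),\qquad w_{nk}(t)=\frac1{h_n}\int_{s_{k-1}}^{s_k}W\Big(\frac{t-u}{h_n}\Big)\,du. \tag{1}$$
Throughout, $n\ge2$ and
$$a_n=E\hat a_n,\qquad \rho_n=\frac{\log n}{nh_n^{2m+2}}.$$

Section 2 contains the whole proof. Sections 3 and 4 deduce consistency and asymptotic normality. Their hypotheses differ from those in [2], and Section 5 shows why a change is necessary.

## 2. Representation theorem

Fix $m\ge1$. Let $\|\cdot\|_0$ be the norm of $L_2[0,1]$, and let $W_m^2$ be the Sobolev space on $[0,1]$ with $\|f\|_m^2=\sum_{i=0}^m\|f^{(i)}\|_0^2$. The assumptions are those of [2], in condensed form.

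**Condition on $a$:**

$(a)$ $a\in C^m[0,1]$.

**Condition on $\varepsilon_k$:**

$(\varepsilon)$ The sequence $\varepsilon_1,\varepsilon_2,\dots$ is i.i.d., with $E\varepsilon_k=0$ and $E\varepsilon_k^2=\sigma^2<\infty$.

**Condition on $W$:**

$(w)$ $W\in C^m(\mathbb R)$ vanishes outside $[-\tau,\tau]$, $\int W=1$, and $|W^{(i)}|\le C_W$ for $0\le i\le m$.

**Condition on $\mathfrak A$:**

$(\mathfrak A)$ For the functional $\mathfrak A:W_m^2\to\mathbb R$ there are a constant $C_{\mathfrak A}$ and bounded linear functionals $T_g$ such that
$$|\mathfrak A(f)-\mathfrak A(g)-T_g(f-g)|\le C_{\mathfrak A}\|f-g\|_m^2,\qquad f,g\in W_m^2.$$

We allow $T_g$ to depend on $g$, as it does in the examples of [2]. The statement in [2] also mentions a condition $(\varepsilon3)$, which is not defined there. No further condition is needed here.

Define the remainder $R_n$ by the representation
$$\mathfrak A(\hat a_n)-\mathfrak A(a_n)=T_{a_n}(\hat a_n-a_n)+R_n. \tag{2}$$
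Since $|R_n|\le C_{\mathfrak A}\|\hat a_n-a_n\|_m^2$, our task is to show that $\|\hat a_n-a_n\|_m^2=O(\rho_n)$ almost surely. The case $\sigma=0$ is trivial, so let $\sigma>0$.

**Normalization.** Put $L=DC_W$. By (1),
$$|w_{nk}^{(i)}(t)|\le\frac{L}{nh_n^{i+1}},\qquad 0\le i\le m. \tag{3}$$
Fix $i$ and set
$$x_k(t)=\frac{h_n^{i+1}\sqrt{n\log n}}{\sigma L}\,w_{nk}^{(i)}(t)\,\varepsilon_k,\qquad\text{so that}\qquad x_k(t)^2\le\frac{\log n}{n}\cdot\frac{\varepsilon_k^2}{\sigma^2}.$$
The sum $S_n=\sum_{k=1}^n x_k$ is then a nonrandom multiple of $\hat a_n^{(i)}-a_n^{(i)}$.

**A pointwise bound.** For real $x$, the number $y=1+x+x^2$ is positive and exceeds $x$. Hence
$$\log y\ge1-\frac1y=x-\frac{x^3}{y}\ge x-x^2. \tag{4}$$
Let
$$V_n=\frac1{n\sigma^2}\sum_{k=1}^n\varepsilon_k^2,\qquad Q_n=\frac1{n^3}\Big[\prod_{k=1}^n(1+x_k+x_k^2)+\prod_{k=1}^n(1-x_k+x_k^2)\Big].$$
Sum (4) over $x=x_k(t)$, and again over $x=-x_k(t)$. Since $\log q\le\sqrt q$ for $q>0$, we obtain
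$$|S_n(t)|\le\sum_{k=1}^n x_k(t)^2+\log\big(n^3Q_n(t)\big)\le(V_n+3)\log n+\sqrt{Q_n(t)}. \tag{5}$$

**Integration.** For each $t$, the variables $x_k(t)$ are independent and centered, so
$$EQ_n(t)\le\frac2{n^3}\Big(1+\frac{\log n}n\Big)^n\le\frac2{n^2}.$$
The positive series $\sum_n\int_0^1Q_n(t)\,dt$ thus has finite mean, and its terms tend to zero almost surely. Taking $L_2$ norms in (5) gives
$$\|S_n\|_0\le(V_n+3)\log n+o(1)\quad\text{a.s.} \tag{6}$$
By the strong law of large numbers, $V_n\to1$ almost surely. In the original notation, (6) therefore reads
$$\|\hat a_n^{(i)}-a_n^{(i)}\|_0^2\le\big(16\sigma^2L^2+o(1)\big)\frac{\log n}{nh_n^{2i+2}}\quad\text{a.s.}$$
Sum over $i=0,\dots,m$. As $h_n\to0$, the terms with $i<m$ are $o(\rho_n)$. This proves [2, Theorem 1], with an explicit constant.

**Theorem 1** *Under conditions $(a)$, $(\varepsilon)$ and $(w)$, for every positive sequence $h_n\to0$,*
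$$\limsup_{n\to\infty}\frac{nh_n^{2m+2}}{\log n}\,\|\hat a_n-a_n\|_m^2\le16\,\sigma^2D^2C_W^2\quad\text{a.s.}$$
*If $(\mathfrak A)$ also holds, then the remainder in (2) satisfies*
$$R_n=O\Big(\frac{\log n}{nh_n^{2m+2}}\Big)\quad\text{a.s.}$$

**Remark.** Because the design changes with $n$, one may wish to replace the sequence in $(\varepsilon)$ by an array. Suppose that each row $\varepsilon_{n1},\dots,\varepsilon_{nn}$ is i.i.d. with the same fixed centered law of variance $\sigma^2$, and allow arbitrary dependence between rows. The derivation of (6) is unchanged. Since $EV_n=1$, the bound $R_n=O(\rho_n)$ always holds in probability. It holds almost surely whenever $V_n=O(1)$ almost surely.

This is immediate for bounded errors, and it is true whenever the fourth moment is finite. Indeed, the Hsu–Robbins theorem [8] states that, for i.i.d. variables $X_k$ of finite variance and every $\delta>0$,
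$$\sum_nP\Big\{\Big|\frac1n\sum_{k=1}^nX_k-EX_1\Big|>\delta\Big\}<\infty.$$
Applied to the law of the squared errors, together with the Borel–Cantelli lemma, it gives $V_n\to1$ almost surely. For arbitrary arrays with only a finite variance, the almost sure statement is false; see Section 5(c).

## 3. Consistency

To pass from $a_n$ to $a$, one must control the bias in $W_m^2$, including near the endpoints.

**Theorem 2** *Suppose that $(a)$, $(\varepsilon)$, $(w)$ and $(\mathfrak A)$ hold, that $\rho_n\to0$, and that*
$$a^{(i)}(0)=a^{(i)}(1)=0,\qquad 0\le i<m. \tag{7}$$
*Then $\mathfrak A(\hat a_n)\to\mathfrak A(a)$ almost surely.*

**Proof** Extend $a$ by zero to $\mathbb R$. By (7), the extension has weak derivatives in $L_2(\mathbb R)$ up to order $m$. Its convolution $g_n$ with the approximate identity $h_n^{-1}W(\cdot/h_n)$ therefore satisfies $\|g_n-a\|_m\to0$.

For $u\in[s_{k-1},s_k]$ we have $|a(t_k)-a(u)|\le D\max|a'|/n$. Hence, for $0\le i\le m$,
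$$\sup_t|a_n^{(i)}(t)-g_n^{(i)}(t)|\le\frac{2\tau C_WD\max|a'|}{nh_n^{i}}\longrightarrow0.$$
Together with Theorem 1, this gives $\|\hat a_n-a\|_m\to0$ almost surely. Finally, $\mathfrak A$ is continuous at $a$ by $(\mathfrak A)$. $\square$

## 4. Central limit theorem

The linear term in (2) equals $\sum_{k=1}^n\alpha_{nk}\varepsilon_k$, where $\alpha_{nk}=T_{a_n}w_{nk}$. Put $B_n=(\sum_k\alpha_{nk}^2)^{1/2}$ and assume that
$$\sup_n\|T_{a_n}\|<\infty,\qquad B_n/\rho_n\to\infty. \tag{8}$$
By (3),
$$\max_k|\alpha_{nk}|=O\Big(\frac1{nh_n^{m+1}}\Big)=O(\rho_n),$$
so $\gamma_n=\max_k|\alpha_{nk}|/B_n\to0$. For every $\delta>0$,
$$\sum_{k=1}^n\frac{\alpha_{nk}^2}{B_n^2}\,E\big[\varepsilon_k^2;\ |\alpha_{nk}\varepsilon_k|>\delta B_n\big]\le E\big[\varepsilon_1^2;\ \gamma_n|\varepsilon_1|>\delta\big]\longrightarrow0.$$
This is Lindeberg's condition, so $B_n^{-1}\sum_k\alpha_{nk}\varepsilon_k$ converges in law to $N(0,\sigma^2)$. By Theorem 1 and (8), $R_n/B_n\to0$ almost surely. We have proved the following result.

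**Theorem 3** *Under conditions $(a)$, $(\varepsilon)$, $(w)$, $(\mathfrak A)$ and (8),*
$$\frac{\mathfrak A(\hat a_n)-\mathfrak A(a_n)}{B_n}\xrightarrow{d}N(0,\sigma^2).$$

## 5. Three examples

In all three examples $m=1$, $a\equiv1$, $s_k=k/n$, and $W(u)=\frac{15}{16}(1-u^2)^2$ on $[-1,1]$, with $W=0$ elsewhere.

**(a) Condition (7) cannot simply be omitted.** Take standard normal errors, $h_n=n^{-1/10}$ and $\mathfrak A(f)=f(0)$. This functional is linear and bounded on $W_1^2$. We have $\rho_n=n^{-3/5}\log n\to0$ and
$$a_n(0)=\sum_kw_{nk}(0)=\tfrac12.$$
By Theorem 1, $\mathfrak A(\hat a_n)\to\frac12$ almost surely, whereas $\mathfrak A(a)=1$. Thus [2, Theorem 2], which has no boundary condition, fails as printed.

**(b) The normalization $\sqrt n$ is not always correct.** Keep the data of (a). The numbers $w_{nk}(0)$ sum to $\frac12$, and at most $nh_n+1$ of them are nonzero. By the Cauchy–Schwarz inequality,
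$$nB_n^2\ge\frac{n}{4(nh_n+1)}\ge\frac{n^{1/10}}8.$$
Condition (8) holds, so Theorem 3 applies. However, $G_n=\sqrt n\,(\mathfrak A(\hat a_n)-\mathfrak A(a_n))$ is centered normal with variance $nB_n^2\to\infty$, although $nh_n^2\to\infty$. Thus [2, Theorem 3], which asserts a normal limit for $G_n$, needs an additional assumption.

The same is true of the iterated logarithm law [2, Theorem 4]. For every $K$ we have $P\{G_n>K\sqrt{2\log\log n}\}\to\frac12$, so $\limsup G_n/\sqrt{2\log\log n}$ cannot be a finite constant.

**(c) Finite variance does not suffice for arbitrary arrays.** Let $h_n=1/\log n$ and $\mathfrak A(f)=\|f\|_1^2$, so that $R_n=\|\hat a_n-a_n\|_1^2$. Let all the errors $\varepsilon_{nk}$, across all rows, be independent and symmetric, with $P\{|\varepsilon_{nk}|>x\}=x^{-3}$ for $x\ge1$. Their variance is finite. Put
$$Z_n=\int_0^1(\hat a_n-a_n)\,dt=\sum_{k=1}^n\beta_{nk}\varepsilon_{nk},\qquad \beta_{nk}=\int_0^1w_{nk}\,dt.$$
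Once $h_n\le\frac12$, we have $\beta_{nk}\ge1/(2n)$ for all $k$.

The event $\{\max_k|\varepsilon_{nk}|>2n^{2/3}\}$ has probability asymptotic to $1/(8n)$. On this event, condition on all the absolute values in the row, and on all the signs except that of the largest error. At least one of the two values of the remaining sign gives $|Z_n|>n^{-1/3}$. Hence $\sum_nP\{|Z_n|>n^{-1/3}\}=\infty$.

The rows are independent, so by the second Borel–Cantelli lemma, almost surely $R_n\ge Z_n^2>n^{-2/3}$ infinitely often. Since $\rho_n=(\log n)^5/n$, the ratio $R_n/\rho_n$ is almost surely unbounded.
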